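# Finite ε-convergence for convex mixed-integer adaptive robust optimization with objective uncertainty, using an asymptotically optimal number of integer variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-stage robust problems with mixed-binary decisions in both stages and compact convex constraints. The objective is convex in the decisions, and concave and Lipschitz in an uncertain vector that ranges over a compact convex subset of $\mathbb R^d$. For separable objectives, the branch-and-bound algorithm of Detienne, Lefebvre, Malaguti and Monaci reaches any positive tolerance under a continuity condition. We show that it can run forever otherwise.

We then give an algorithm that needs no such condition, no complete recourse and no separability. Given a solver for continuous convex programs, it finds an $\varepsilon$-optimal solution in $O(\varepsilon^{-\gamma}\log^{2d}(1/\varepsilon))$ nodes, where $\gamma=\max\{d-1,d/2\}$. Here $d$ and the number of binary variables are fixed, and $\varepsilon$ is relative to the Lipschitz constant times the radius of the uncertainty set.

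The algorithm solves one mixed-integer convex formulation, which approximates the worst-case cost of every first-stage decision using $(\gamma+o(1))\log_2(1/\varepsilon)$ additional binary variables. For every $d$, we prove that the coefficient $\gamma$ is optimal in the worst case among all such formulations.

**Keywords:** two-stage robust optimization, finite convergence, branch-and-bound, mixed-integer convex formulations, decision rules, lower bounds

## 1 Introduction

Robust optimization, which goes back to Soyster (1973), judges a decision by its worst outcome over a set of scenarios. In the adjustable model of Ben-Tal et al (2004), a first decision $\boldsymbol x$ is fixed, a scenario $\boldsymbol\xi$ is revealed, and a recourse decision $\boldsymbol y$ follows. When the scenario affects only the costs, the problem reads

$$
v^*=\inf_{\boldsymbol x\in\mathcal X}h(\boldsymbol x),\qquad h(\boldsymbol x)=\sup_{\boldsymbol\xi\in\Xi}\ \inf_{\boldsymbol y\in\mathcal Y(\boldsymbol x)}f(\boldsymbol\xi,\boldsymbol x,\boldsymbol y),\tag{2SRO-P}
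$$

with $\Xi\subset\mathbb R^d$. If the recourse has integer variables, the value function $h$ can be nonconvex and discontinuous, even for linear data.

One way to handle integer recourse is $K$-adaptability (Bertsimas and Caramanis 2010), in which $K$ recourse decisions are prepared in advance. Under objective uncertainty, $d+1$ decisions suffice. Hanasusanto et al (2015) proved this for linear binary problems, and Kurtz (2024) for integer recourse and objectives concave in $\boldsymbol\xi$. For linear mixed-integer $K$-adaptability, Subramanyam et al (2020) gave a branch-and-bound scheme that converges asymptotically in general and finitely in special cases. For problems without a first stage, Chassein et al (2019) optimize over the weights of a convex combination of the $K$ decisions.

Other methods convexify the recourse set. Kämmerling and Kurtz (2020) and Arslan and Detienne (2022) do so for linear problems whose stages are linked by binary variables. Detienne et al (2021) allow convex constraints and continuous linking variables, on which they branch spatially. They prove asymptotic convergence (their Proposition 3), and termination at any positive tolerance unless the search approaches a discontinuity of $h$ (their Proposition 4). The journal version (Detienne et al 2024) states asymptotic convergence in general, and finite convergence when the first stage is purely integer.

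This paper removes the continuity condition and bounds the work. We assume compact convex constraints, and an objective that is convex in the decisions and concave and Lipschitz in the scenario. Let

$$
\gamma=\max\{d-1,\ d/2\}.
$$

For fixed $d$, and with $\varepsilon$ in the units of Section 2.1, we prove the following.

1. One mixed-integer convex formulation approximates $h$ uniformly within $\varepsilon$. It uses $d+1$ copies of the second stage and $\gamma\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ further binary variables (Theorem 1).
2. Given a solver for the convex node problems, branching on binary variables alone always terminates. For a fixed number of binary decisions it takes $O(\varepsilon^{-\gamma}\log^{2d}(1/\varepsilon))$ nodes, however many continuous variables there are (Theorem 2).
3. On some linear instances, every mixed-integer convex formulation with this uniform accuracy needs $\gamma\log_2(1/\varepsilon)-O(1)$ integer variables (Theorem 3).

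Discretizing the weights of $d+1$ recourse decisions is a direct combination of known tools, and gives the exponent $d$ (Remark 3). To reach the optimal value $\gamma$, we let the weights depend affinely on the scenario. The optimality claim concerns formulations. For arbitrary deterministic algorithms we prove only a black-box lower bound of order $\varepsilon^{-d/2}$.

Section 2 states the assumptions and shows the limits of spatial branching. Section 3 develops the formulation and the algorithm. Section 4 contains the lower bounds, and Appendix A lists the standard facts we use.

**Notations** Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

## 2 Problem description

### 2.1 General setting

Let $I_B$ and $J_B$ index the binary variables of the first and second stage. The sets $\mathcal X$ and $\mathcal Y(\boldsymbol x)$ are obtained from their continuous relaxations $\overline{\mathcal X}$ and $\overline{\mathcal Y}(\boldsymbol x)$ by requiring these variables to be binary. Bounded integer variables are covered by binary expansion. Put

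$$
S=\{(\boldsymbol x,\boldsymbol y):\boldsymbol x\in\mathcal X,\ \boldsymbol y\in\mathcal Y(\boldsymbol x)\},\qquad
\overline S=\{(\boldsymbol x,\boldsymbol y):\boldsymbol x\in\overline{\mathcal X},\ \boldsymbol y\in\overline{\mathcal Y}(\boldsymbol x)\}.
$$

We set $h(\boldsymbol x)=+\infty$ if $\boldsymbol x\notin\mathcal X$ or $\mathcal Y(\boldsymbol x)=\emptyset$.

**Assumption 1 (Convexity)** *The sets $\overline S$ and $\Xi\subset\mathbb R^d$, $d\ge1$, are non-empty, compact and convex. The function $f:\Xi\times\overline S\to\mathbb R$ is concave in $\boldsymbol\xi$ and convex in $(\boldsymbol x,\boldsymbol y)$.*

**Assumption 2 (Lipschitz uncertainty)** *There is a known $L>0$ such that $f(\cdot,\boldsymbol x,\boldsymbol y)$ is $L$-Lipschitz on $\Xi$ for all $(\boldsymbol x,\boldsymbol y)\in\overline S$.*

A real-valued convex function on a bounded convex set is bounded below. Hence $h$ is bounded below.

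*Remark 1* Detienne et al (2021) assume complete recourse and a separable objective $f=\sum_{i=1}^q w_i(\boldsymbol\xi)\varphi_i(\boldsymbol x,\boldsymbol y)$, with $w_i$ concave, $\varphi_i$ convex, and both real-valued on the whole space. On bounded sets the $w_i$ are then Lipschitz and the $\varphi_i$ are bounded, so Assumption 2 holds. For the same reason, replacing their bounded uncertainty set by its closure does not change $h$.

*Remark 2* In that separable setting, one may take $d=q$ if this is smaller. Use the uncertainty set $\operatorname{conv}(\boldsymbol w(\Xi))$ and the objective $\sum_i\zeta_i\varphi_i$. At a convex combination $\boldsymbol\zeta=\sum_j\pi_j\boldsymbol w(\boldsymbol\xi^j)$, this objective equals $\sum_j\pi_jf(\boldsymbol\xi^j,\cdot)$. It is therefore convex and at most $f(\sum_j\pi_j\boldsymbol\xi^j,\cdot)$. Every original scenario is still represented, so $h$ is unchanged.

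Let $\Xi$ lie in a known ball of radius $R>0$. We translate and scale $\boldsymbol\xi$ and divide $f$ by $2LR$. In Section 3 we may thus assume

$$
\Xi\subseteq\mathbb B,\qquad L=\tfrac12,\tag{1}
$$

which means that tolerances are measured in units of $2LR$.

**Definition 1** An *$\varepsilon$-formulation* is a convex set in the variables $(\boldsymbol x,\tau)$ and finitely many auxiliary variables, together with integrality requirements on some variables, whose feasible points project onto a set $P$ satisfying

$$
\{(\boldsymbol x,\tau):\tau\ge h(\boldsymbol x)+\varepsilon\}\subseteq P\subseteq\{(\boldsymbol x,\tau):\tau\ge h(\boldsymbol x)\}.\tag{2}
$$

### 2.2 Limits of spatial branching

We recall the algorithm of Detienne et al (2021) when $\mathcal X$ is a box and the $\varphi_i$ are affine. A node is a sub-box $[\boldsymbol l,\boldsymbol u]$. Its lower bound is the minimum of $\sup_{\boldsymbol\xi}f$ over the convex hull of $\{(\boldsymbol x,\boldsymbol y)\in S:\boldsymbol x\in[\boldsymbol l,\boldsymbol u]\}$. The algorithm evaluates $h$ at the minimizing $\boldsymbol x$ and, if a gap remains, splits the box there. It may be started with the static robust solution as incumbent.

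**Proposition 1 (Non-termination)** *There is a linear instance with complete recourse and $d=1$ on which, for every tolerance $\varepsilon<1/2$, this algorithm neither stops nor finds an $\varepsilon$-optimal solution. The same holds if boxes are bisected instead.*

*Proof* Take $\mathcal X=[-1,\frac12]$, $\Xi=[-1,1]$ and

$$
\mathcal Y(x)=\{y\in\{0,1\}:y-1\le x\le y\},\qquad f=x/2+\xi(2y-1).
$$

Both values of $y$ are feasible at $x=0$, and exactly one is feasible elsewhere. Thus $h(0)=0$, while $h(x)=1+x/2\ge\frac12$ for $x\ne0$. The static solution is $x=-1$.

At a node with $l<0<u$, the relaxation minimizes $x/2+|2y-1|$ subject to $0\le y\le1$ and $l(1-y)\le x\le uy$. Its unique solution is $(l/2,1/2)$, of value $l/4<0$.

Neither rule ever splits at $0$: the first splits such a node at $l/2$, and the second only uses points $-1+\frac32k2^{-j}$ with $k,j$ integers. So $h$ is never evaluated at $0$, and the incumbent value stays at least $\frac12$. An open node with a negative bound always remains. □

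Continuity of $h$ restores termination, but the number of nodes can still grow with an exponent equal to the number of continuous first-stage variables.

*Example 1* Let $\mathcal X=[0,1]^n$ and $\Xi=[-1,1]$. The recourse consists of one binary variable $y$ and the products $p_i=x_iy$, imposed by linear inequalities (Fact A4). Let $f=n\xi(2y-1)+\sum_i(2p_i-x_i)$. On $S$ this equals $(2y-1)(n\xi+\sum_ix_i)$, so $h\equiv0$.

Averaging the solutions $(\boldsymbol x,y)=(\boldsymbol l,1)$ and $(\boldsymbol u,0)$ shows that a node has bound at most $-\frac12\sum_i(u_i-l_i)$. A box fathomed at tolerance $\varepsilon$ therefore has volume at most $(2\varepsilon/n)^n$. Every splitting rule needs at least $(n/(2\varepsilon))^n$ leaves, whereas Theorem 2 has exponent $1/2$ on this instance. Robertson et al (2025) study related first-order behaviour of relaxations in stochastic programming.

## 3 A branch-and-bound algorithm based on scenario-dependent weights

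Throughout this section, Assumptions 1 and 2 and the normalization (1) hold. We first reduce the evaluation of $h$ to a condition on $d+1$ affine functions. We then approximate this condition with few binary variables, in a way that does not depend on the instance.

### 3.1 Problem reformulation

The next lemma refines the bound of $d+1$ decisions due to Hanasusanto et al (2015) and Kurtz (2024). It also supplies affine majorants of their costs, with bounded slopes.

**Lemma 1 (Affine majorants)** *Let $h(\boldsymbol x)<+\infty$ and $\eta>0$. There are $\boldsymbol y^0,\dots,\boldsymbol y^d\in\mathcal Y(\boldsymbol x)$, vectors $\boldsymbol a^0,\dots,\boldsymbol a^d\in\mathbb B$, a scenario $\boldsymbol\xi^*\in\Xi$ and weights $\boldsymbol\lambda\in[0,1]^d$ such that*

$$
\boldsymbol a^0+\sum_{k=1}^d\lambda_k\boldsymbol a^k=\boldsymbol0,\tag{3}
$$

$$
f(\boldsymbol\xi,\boldsymbol x,\boldsymbol y^k)\le h(\boldsymbol x)+\eta+(\boldsymbol a^k)^T(\boldsymbol\xi-\boldsymbol\xi^*)\qquad\forall\boldsymbol\xi\in\Xi,\ k=0,\dots,d.\tag{4}
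$$

*Proof* The sets $\{\boldsymbol\xi\in\Xi:f(\boldsymbol\xi,\boldsymbol x,\boldsymbol y)\ge h(\boldsymbol x)+\eta\}$, for $\boldsymbol y\in\mathcal Y(\boldsymbol x)$, are compact and convex and have no common point. By Helly's theorem (Fact A1), the same holds for the sets of some $\boldsymbol y^0,\dots,\boldsymbol y^d$. Define

$$
f_k(\boldsymbol\xi)=\max_{\boldsymbol\zeta\in\Xi}\left\{f(\boldsymbol\zeta,\boldsymbol x,\boldsymbol y^k)-\tfrac12\|\boldsymbol\xi-\boldsymbol\zeta\|\right\}.
$$

This function is concave and $\frac12$-Lipschitz on $\mathbb R^d$, and agrees with $f(\cdot,\boldsymbol x,\boldsymbol y^k)$ on $\Xi$.

Let $\boldsymbol\xi^*$ maximize $\min_kf_k$ over $\Xi$. The maximum $\tau_0$ is less than $h(\boldsymbol x)+\eta$. Fact A2 gives supergradients $\boldsymbol g^k$ at $\boldsymbol\xi^*$ and convex weights $\pi_k$ such that $\bar{\boldsymbol g}=\sum_k\pi_k\boldsymbol g^k$ satisfies $\bar{\boldsymbol g}^T(\boldsymbol\xi-\boldsymbol\xi^*)\le0$ on $\Xi$. Moreover, $f_k(\boldsymbol\xi^*)=\tau_0$ whenever $\pi_k>0$.

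Set $\boldsymbol a^k=\boldsymbol g^k-\bar{\boldsymbol g}$. Then $\|\boldsymbol a^k\|\le1$ and $\sum_k\pi_k\boldsymbol a^k=\boldsymbol0$. If $\pi_k>0$ and $\boldsymbol\xi\in\Xi$,

$$
f_k(\boldsymbol\xi)\le\tau_0+(\boldsymbol g^k)^T(\boldsymbol\xi-\boldsymbol\xi^*)\le\tau_0+(\boldsymbol a^k)^T(\boldsymbol\xi-\boldsymbol\xi^*).
$$

If $\pi_k=0$, replace $(\boldsymbol y^k,\boldsymbol a^k)$ by a copy of a pair with positive weight, keeping $\pi_k=0$. Finally, relabel so that $\pi_0$ is the largest weight, and put $\lambda_k=\pi_k/\pi_0$. □

*Remark 3 (Constant weights)* By (3), the linear parts of the majorants have a weighted sum equal to zero, so in each scenario one of them is nonpositive. Rounding each $\lambda_k$ to a grid of step $\eta$ changes this sum by at most $2d\eta$ and takes $d\log_2(1/\eta)+O(1)$ bits. Used in Sections 3.3 and 3.4, this rounding already gives a finite algorithm, with exponent $d$. It is the usual binary expansion of bilinear terms; see, e.g., Beach et al (2023).

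The argument in Remark 3 needs the weights to be nonnegative, but not to be constant. We therefore apply affine decision rules (Ben-Tal et al 2004) to the weights.

*Example 2* Let $d=1$ and $a^1=1$. A weight $\omega(\xi)$ in place of $\lambda$ causes the error $(\omega(\xi)-\lambda)(\xi-\xi^*)$. Take $\omega(\xi)=s-\nu\xi$ with $\nu>0$, and put $e=s-\lambda-\nu\xi^*$. The error becomes

$$
e(\xi-\xi^*)-\nu(\xi-\xi^*)^2\le e^2/(4\nu).
$$

Only the number $\lambda+\nu\xi^*$ has to be rounded, and precision $\sqrt\eta$ is enough. This is the coordinate that Minty (1962) used to parametrize monotone sets.

In higher dimension, the slope $\nu$ becomes a matrix that must also be encoded. This is expensive when the vectors $\boldsymbol a^k$ are nearly dependent. We show next that in this case constant weights are cheap.

### 3.2 Discretization of the weights

A *rule* is an affine map $\mathbb R^d\to\mathbb R^d$ that sends $\mathbb B$ into $[0,3]^d$. A *block with $r$ bits* is a family of rules indexed by $\boldsymbol z\in\{0,1\}^r$, whose coefficients are affine functions of $\boldsymbol z$.

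For a compact interval $I$ of length $|I|$ and $0<t\le|I|$, let $G(I,t)$ consist of $2^p$ equally spaced points of $I$, including both ends, where $p=\lceil\log_2(1+|I|/t)\rceil$. This grid has spacing at most $t$ and is an affine image of $\{0,1\}^p$, with

$$
p\le\log_2(|I|/t)+2.\tag{5}
$$

Its *extension* is the infinite arithmetic progression that contains it and has the same spacing.

Let $\mathcal V$ be the set of upper triangular $d\times d$ matrices with unit diagonal and entries in $[-1,1]$. By back substitution, their inverses have entries of absolute value at most $2^d$. Hence $\kappa=d2^d$ bounds the norms of these matrices and of their inverses. Put

$$
c=\frac1{4\kappa\sqrt d},\qquad\nu=\frac1{8\kappa^2\sqrt d}.
$$

The following is nearest-plane rounding (Babai 1986).

**Lemma 2 (Triangular rounding)** *Let $\boldsymbol V\in\mathcal V$, $\bar{\boldsymbol s}\in[\frac34,\frac94]^d$ and $t_1,\dots,t_d\in(0,c]$. There is $\boldsymbol s$ with $s_i\in G([\frac12,\frac52],t_i)$ such that $\boldsymbol e=\boldsymbol V(\boldsymbol s-\bar{\boldsymbol s})$ satisfies $|e_i|\le t_i$ for all $i$.*

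*Proof* The number $e_i$ is $s_i-\bar s_i$ plus a function of $s_{i+1},\dots,s_d$. Choose $s_d,\dots,s_1$ in this order, in the extended grids, so that $|e_i|\le t_i$. Then $\|\boldsymbol s-\bar{\boldsymbol s}\|\le\kappa\sqrt d\,c=\frac14$, so each $s_i$ lies in $[\frac12,\frac52]$. □

**Lemma 3 (Rules for a bilinear error)** *Let $T\ge1$ be an integer and $\eta=2^{-T}$. There is an explicit list of at most $(d!)^22^d(T+1)^d$ blocks, each with at most $\gamma T+O(1)$ bits, with the following property. For all $\boldsymbol A\in[-1,1]^{d\times d}$, $\boldsymbol\theta\in[1,2]^d$ and $\boldsymbol\xi^*\in\mathbb B$, some rule $\boldsymbol\rho$ in the list satisfies*

$$
(\boldsymbol\rho(\boldsymbol\xi)-\boldsymbol\theta)^T\boldsymbol A(\boldsymbol\xi-\boldsymbol\xi^*)\le2^d\sqrt d\,\eta\qquad\forall\boldsymbol\xi\in\mathbb B.\tag{6}
$$

*Proof* Multiply $\boldsymbol A$ by $2^{-d}$. It then suffices to bound the left-hand side of (6) by $\sqrt d\,\eta$. By Fact A3, after permuting rows and columns,

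$$
\boldsymbol A=\boldsymbol V^T\operatorname{diag}(\delta_1,\dots,\delta_d)\boldsymbol W,\qquad\boldsymbol V,\boldsymbol W\in\mathcal V,\quad|\delta_i|\le1.
$$

The permutations only relabel the coordinates of $\boldsymbol\rho,\boldsymbol\theta$ and of $\boldsymbol\xi,\boldsymbol\xi^*$, so we suppress them.

Let $\sigma_i$ be the smallest element of $\{1,\frac12,\dots,2^{-T}\}$ that is at least $|\delta_i|$. We build one block for each choice of the two permutations, of the signs of the $\delta_i$ (zero counting as positive), and of $\boldsymbol\sigma$. This gives the stated number of blocks.

Write $\boldsymbol v=\boldsymbol W(\boldsymbol\xi-\boldsymbol\xi^*)$, so that $\|\boldsymbol v\|\le2\kappa$. The quantity to bound is

$$
E=\sum_{i=1}^d\delta_i\,\big(\boldsymbol V(\boldsymbol\rho(\boldsymbol\xi)-\boldsymbol\theta)\big)_i\,v_i.
$$

*Case 1: $\prod_i\sigma_i\le\eta$.* The block consists of the constant rules $\boldsymbol\rho\equiv\boldsymbol s$ with $s_i\in G([\frac12,\frac52],c\eta/\sigma_i)$. By (5), its number of bits is at most

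$$
\sum_i\log_2(\sigma_i/\eta)+O(1)\le(d-1)T+O(1).
$$

Lemma 2 with $\bar{\boldsymbol s}=\boldsymbol\theta$ gives a member with $|\delta_ie_i|\le c\eta$ for all $i$. Therefore $E\le c\eta\sqrt d\,\|\boldsymbol v\|\le\eta/2$.

*Case 2: $\prod_i\sigma_i>\eta$.* Every $\sigma_i$ now exceeds $\eta$, and so $\sigma_i/2<|\delta_i|\le\sigma_i$. The block consists of the maps $\boldsymbol\rho(\boldsymbol\xi)=\boldsymbol s-\boldsymbol M\boldsymbol\xi$, with $\boldsymbol M$ upper triangular and

$$
\begin{aligned}
s_i&\in G\big([\tfrac12,\tfrac52],\ c\sqrt{\eta/\sigma_i}\big),\\
M_{ii}&=\nu\operatorname{sign}(\delta_i),\\
M_{ij}&\in G\big([-2\kappa^2\nu,\,2\kappa^2\nu],\ \nu\sqrt{\sigma_j}/(2d)\big)\qquad(i<j).
\end{aligned}
$$

All entries of $\boldsymbol M$ are at most $2\kappa^2\nu=1/(4\sqrt d)$ in absolute value. Thus $\|\boldsymbol M\boldsymbol\xi\|_\infty\le\frac14$ on $\mathbb B$, and each of these maps is a rule.

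Column $j$ of $\boldsymbol M$ has $j-1$ free entries. By (5), the number of bits is at most $O(1)$ plus

$$
\sum_j\frac12\log_2\frac{\sigma_j}{\eta}+\sum_j\frac{j-1}2\log_2\frac1{\sigma_j}
=\frac{dT}2+\sum_j\frac{j-2}2\log_2\frac1{\sigma_j}.
$$

For $d=1$, this is at most $T/2$. For $d\ge2$, the numbers $\log_2(1/\sigma_j)$ are nonnegative and sum to less than $T$, so it is at most $\frac d2T+\frac{d-2}2T=(d-1)T$.

We now select a member of the block, starting with $\boldsymbol M$. The matrix $\boldsymbol N=\boldsymbol V\boldsymbol M\boldsymbol W^{-1}$ is upper triangular and has the same diagonal as $\boldsymbol M$. For $i<j$,

$$
N_{ij}=\sum_{i\le i'\le j'\le j}V_{ii'}M_{i'j'}(\boldsymbol W^{-1})_{j'j}.
$$

This is $M_{ij}$ plus a combination of entries $M_{i'j'}$ with $j'-i'<j-i$. We can therefore choose the $M_{ij}$ in the extended grids, in order of increasing $j-i$, so that

$$
|N_{ij}|\le\nu\sqrt{\sigma_j}/(2d)\qquad(i<j).\tag{7}
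$$

Then $\|\boldsymbol N\|\le2\nu$, and hence $\|\boldsymbol M\|=\|\boldsymbol V^{-1}\boldsymbol N\boldsymbol W\|\le2\kappa^2\nu$. So the chosen entries lie in the grids themselves.

Next choose $\boldsymbol s$ by Lemma 2, with $\bar{\boldsymbol s}=\boldsymbol\theta+\boldsymbol M\boldsymbol\xi^*\in[\frac34,\frac94]^d$. We obtain $|e_i|\le c\sqrt{\eta/\sigma_i}$ and $\boldsymbol V(\boldsymbol\rho(\boldsymbol\xi)-\boldsymbol\theta)=\boldsymbol e-\boldsymbol N\boldsymbol v$. Consequently,

$$
E=\sum_i\delta_ie_iv_i-\nu\sum_i|\delta_i|v_i^2-\sum_{i<j}\delta_iN_{ij}v_iv_j.
$$

Put $u_i=\sqrt{\sigma_i}\,|v_i|$. The first term is at most $c\sqrt\eta\sum_iu_i$, and the second is at most $-\frac\nu2\sum_iu_i^2$. By (7) and $|\delta_i|\le\sigma_i\le\sqrt{\sigma_i}$, the third is at most

$$
\frac\nu{2d}\sum_{i<j}u_iu_j\le\frac\nu4\sum_iu_i^2.
$$

Altogether,

$$
E\le\sum_i\left(c\sqrt\eta\,u_i-\frac\nu4u_i^2\right)\le\frac{dc^2\eta}{\nu}=\frac{\sqrt d}2\,\eta.\qquad\square
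$$

The weights in Lemma 1 may be close to zero, where an affine perturbation could make them negative. Rescaling each weight avoids this.

**Proposition 2 (Universal list of rules)** *Let $T\ge1$ be an integer, $\eta=2^{-T}$ and $C=2^d\sqrt d+2d$. There is an explicit list of $O(T^{2d})$ blocks, each with at most $\gamma T+O(1)$ bits, with the following property. Whenever $\boldsymbol a^0,\dots,\boldsymbol a^d\in\mathbb B$ and $\boldsymbol\lambda\in[0,1]^d$ satisfy (3), and $\boldsymbol\xi^*\in\mathbb B$, some rule $\boldsymbol\omega$ in the list satisfies*

$$
\Big(\boldsymbol a^0+\sum_{k=1}^d\omega_k(\boldsymbol\xi)\boldsymbol a^k\Big)^T(\boldsymbol\xi-\boldsymbol\xi^*)\le C\eta\qquad\forall\boldsymbol\xi\in\mathbb B.\tag{8}
$$

*Proof* For each $\boldsymbol\mu\in\{0,1,\frac12,\dots,2^{-T}\}^d$ and each block of Lemma 3, form the block of rules with components $\omega_k=\mu_k\rho_k$. This multiplies the number of blocks by $(T+2)^d$.

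If $\lambda_k\ge\eta$, write $\lambda_k=\mu_k\theta_k$ with $\mu_k\in\{1,\dots,2^{-T}\}$ and $\theta_k\in[1,2)$. Otherwise put $\mu_k=0$ and $\theta_k=1$. Let $\boldsymbol A$ have rows $\mu_k(\boldsymbol a^k)^T$, $k=1,\dots,d$, and take $\boldsymbol\rho$ from Lemma 3. By (3), the left-hand side of (8) equals

$$
(\boldsymbol\rho(\boldsymbol\xi)-\boldsymbol\theta)^T\boldsymbol A(\boldsymbol\xi-\boldsymbol\xi^*)-\sum_{k:\lambda_k<\eta}\lambda_k(\boldsymbol a^k)^T(\boldsymbol\xi-\boldsymbol\xi^*).
$$

This is at most $2^d\sqrt d\,\eta+2d\eta$. □

### 3.3 Mixed-integer convex formulation

Fix $\varepsilon\in(0,\frac14]$, and let $T$ be the smallest integer such that $\eta=2^{-T}$ satisfies $(1+C)\eta\le\varepsilon$. Then $T=\log_2(1/\varepsilon)+O(1)$.

Take the list of Proposition 2. Add unused bits so that all blocks have the same number $r\le\gamma T+O(1)$ of bits. Repeat blocks so that they are indexed by $\boldsymbol j\in\{0,1\}^{r'}$, with $r'\le2d\log_2T+O(1)$. Let $\boldsymbol\omega^{\boldsymbol j,\boldsymbol z}$ be rule $\boldsymbol z$ of block $\boldsymbol j$, and put

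$$
H_{\boldsymbol j}(\boldsymbol z')=\sum_{i:j_i=0}z'_i+\sum_{i:j_i=1}(1-z'_i),\qquad\Gamma=(3d+1)(\sqrt d+2).
$$

With variables $\boldsymbol a^k,b_k$ and the shorthand $\ell_k(\boldsymbol\xi)=(\boldsymbol a^k)^T\boldsymbol\xi+b_k$, problem $(\mathrm P_\varepsilon)$ is to minimize $\tau$ subject to

$$
(\boldsymbol x,\boldsymbol y^k)\in S\qquad k=0,\dots,d,\tag{9}
$$

$$
\sup_{\boldsymbol\xi\in\Xi}\{f(\boldsymbol\xi,\boldsymbol x,\boldsymbol y^k)-\ell_k(\boldsymbol\xi)\}\le\tau\qquad k=0,\dots,d,\tag{10}
$$

$$
\ell_0(\boldsymbol\xi)+\sum_{k=1}^d\omega_k^{\boldsymbol j,\boldsymbol z}(\boldsymbol\xi)\,\ell_k(\boldsymbol\xi)\le\Gamma H_{\boldsymbol j}(\boldsymbol z')\qquad\forall\boldsymbol\xi\in\mathbb B,\ \boldsymbol j\in\{0,1\}^{r'},\tag{11}
$$

$$
\boldsymbol a^k\in[-1,1]^d,\ \ b_k\in[-2,2]\ \ (k=0,\dots,d),\qquad\boldsymbol z\in\{0,1\}^r,\quad\boldsymbol z'\in\{0,1\}^{r'}.\tag{12}
$$

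The only products of variables in (11) are those of a bit $z_i$ with a coefficient of some $\ell_k$. We replace each by a new variable and the exact linear inequalities of Fact A4.

**Theorem 1 (Formulation)** *Under Assumptions 1 and 2 and normalization (1), problem $(\mathrm P_\varepsilon)$ is an $\varepsilon$-formulation for every $\varepsilon\in(0,\frac14]$. Each of its feasible points satisfies*

$$
\sup_{\boldsymbol\xi\in\Xi}\min_kf(\boldsymbol\xi,\boldsymbol x,\boldsymbol y^k)\le\tau.\tag{13}
$$

*Besides those in $\boldsymbol x,\boldsymbol y^0,\dots,\boldsymbol y^d$, it has at most*

$$
\gamma\log_2(1/\varepsilon)+2d\log_2\log_2(1/\varepsilon)+O(1)
$$

*binary variables. Constraints (11) and (12) depend only on $d$ and $\varepsilon$. They can be written with $O(\log^{2d}(1/\varepsilon))$ variables, linear inequalities and linear matrix inequalities of order $d+1$.*

*Proof* Constraint (9) relaxes to the convex set $\overline S$, and (10) bounds a supremum of convex functions. After linearization, constraint (11) for a given $\boldsymbol j$ says that a quadratic polynomial in $\boldsymbol\xi$, with coefficients affine in the variables, is nonpositive on $\mathbb B$. By Fact A5, this is a linear matrix inequality of order $d+1$ with one more variable. The counts follow from the bounds on $r$ and $r'$.

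Consider a feasible point and a scenario $\boldsymbol\xi\in\Xi$. For $\boldsymbol j=\boldsymbol z'$, the right-hand side of (11) is zero. Since rules are nonnegative, some $\ell_k(\boldsymbol\xi)$ is nonpositive, and (10) gives $f(\boldsymbol\xi,\boldsymbol x,\boldsymbol y^k)\le\tau$. This proves (13), and hence $h(\boldsymbol x)\le\tau$.

Conversely, let $\tau\ge h(\boldsymbol x)+\varepsilon$. Take $\boldsymbol y^k$, $\boldsymbol a^k$ and $\boldsymbol\xi^*$ from Lemma 1, and set

$$
\ell_k(\boldsymbol\xi)=(\boldsymbol a^k)^T(\boldsymbol\xi-\boldsymbol\xi^*)-C\eta.
$$

The coefficients satisfy (12). By (4), the left-hand side of (10) is at most $h(\boldsymbol x)+(1+C)\eta\le\tau$.

Choose $(\boldsymbol z',\boldsymbol z)$ so that $\boldsymbol\omega=\boldsymbol\omega^{\boldsymbol z',\boldsymbol z}$ satisfies (8). For $\boldsymbol j=\boldsymbol z'$, the left-hand side of (11) is at most $C\eta-C\eta(1+\sum_k\omega_k(\boldsymbol\xi))\le0$. For $\boldsymbol j\ne\boldsymbol z'$, it is at most $\Gamma$, because $|\ell_k|\le\sqrt d+2$ on $\mathbb B$ and rules take values in $[0,3]^d$. As $H_{\boldsymbol j}(\boldsymbol z')\ge1$ in that case, the point is feasible. □

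### 3.4 Enumerative algorithm

#### 3.4.1 Node solution and branching

A node fixes some binary variables of $(\mathrm P_\varepsilon)$ and relaxes the others to $[0,1]$. The resulting problem is convex and bounded below. Like Detienne et al (2021), we treat convex optimization as a subroutine. Precisely, we assume a *solver* that either reports that the node problem is infeasible, or returns a feasible point whose value $\hat\tau$ is within $\varepsilon$ of the infimum.

Let $U$ be the incumbent value, initially $+\infty$. Nodes are processed in any order:

- if the node is infeasible or $\hat\tau\ge U$, it is fathomed;
- otherwise, if all binary variables are integral, the point becomes the incumbent, $U$ is set to $\hat\tau$, and the node is fathomed;
- otherwise, we branch on a fractional binary variable.

#### 3.4.2 Convergence

**Theorem 2 (Finite convergence)** *Suppose that Assumptions 1 and 2 and normalization (1) hold, and that a solver as above is available. For every $\varepsilon\in(0,\frac14]$, the algorithm stops after*

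$$
O\big(2^{|I_B|+(d+1)|J_B|}\ \varepsilon^{-\gamma}\log^{2d}(1/\varepsilon)\big)
$$

*nodes. If it finds no incumbent, then $v^*=+\infty$. Otherwise it returns $\boldsymbol x\in\mathcal X$ and $\boldsymbol y^0,\dots,\boldsymbol y^d\in\mathcal Y(\boldsymbol x)$ with*

$$
v^*\le h(\boldsymbol x)\le\sup_{\boldsymbol\xi\in\Xi}\min_kf(\boldsymbol\xi,\boldsymbol x,\boldsymbol y^k)\le U\le v^*+2\varepsilon.
$$

*Proof* The tree is binary and has depth at most $|I_B|+(d+1)|J_B|+r+r'$. Theorem 1 gives the bound on its size.

At termination, each leaf is infeasible or has infimum at least $\hat\tau-\varepsilon\ge U-\varepsilon$. The leaves cover the feasible points of $(\mathrm P_\varepsilon)$, so its value is at least $U-\varepsilon$. By (2), its value is also at most $v^*+\varepsilon$. Thus $U\le v^*+2\varepsilon$, and in particular $U=+\infty$ forces $v^*=+\infty$. An incumbent is feasible for $(\mathrm P_\varepsilon)$, so the remaining inequalities follow from (9) and (13). □

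Running the algorithm with $\varepsilon/2$ gives an $\varepsilon$-optimal solution within the same bound. The proof uses neither continuity of $h$, nor complete recourse, nor separability of $f$.

## 4 Lower bounds

### 4.1 Number of integer variables

We use the parity argument behind the midpoint lemma of Lubin et al (2022), followed by a volume estimate. For a single product of two variables, related counts of linear pieces are known; see Burlacu et al (2026) and the references there.

**Theorem 3 (Optimality of $\gamma$)** *For every $d\ge1$ there is an instance with $\Xi=[-1,1]^d$, linear constraints, at most $d$ binary variables, complete recourse, a continuous value function on $\mathcal X$, and an objective affine in $\boldsymbol\xi$ and in $(\boldsymbol x,\boldsymbol y)$, such that for all $\varepsilon>0$:*

1. *every $\varepsilon$-formulation has at least $\gamma\log_2(1/\varepsilon)-O(1)$ integer variables, bounded or not;*
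2. *if a union $P$ of $N$ convex sets satisfies (2), then $N=\Omega(\varepsilon^{-\gamma})$.*

*Proof* In both situations, we first partition $\mathcal X$ into at most $N$ classes such that any two points of a class satisfy

$$
h\Big(\frac{\boldsymbol x+\boldsymbol x'}2\Big)\le\frac{h(\boldsymbol x)+h(\boldsymbol x')}2+\varepsilon.\tag{14}
$$

For a union of convex sets, classify $\boldsymbol x$ by a set that contains $(\boldsymbol x,h(\boldsymbol x)+\varepsilon)$. For a formulation with $r$ integer variables, lift this point to a feasible one and classify it by the parities of its integer coordinates, so that $N=2^r$. In both cases the midpoint of two points of a class is feasible, and (2) gives (14). It remains to show that $N=\Omega(\varepsilon^{-\gamma})$.

*Case $d=1$.* Take $x\in[0,1]$, $y\in\{0,1\}$, $p=xy$ (imposed by Fact A4) and $f=\xi(y-x)-p$. By the minimax theorem,

$$
h(x)=\min_{\lambda\in[0,1]}\{|\lambda-x|-x\lambda\}=-x^2.\tag{15}
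$$

Inequality (14) reads $(x-x')^2\le4\varepsilon$. Hence $N\ge1/(2\sqrt\varepsilon)$.

*Case $d\ge2$.* Let $m=d-1$ and $\boldsymbol x=(\boldsymbol\alpha,\boldsymbol\beta,t)\in[0,1]^m\times[0,1]^m\times[0,m]$. The recourse consists of $\boldsymbol y\in\{0,1\}^m$ and the products $p_i=\beta_iy_i$. Let

$$
f=\sum_{i=1}^m\xi_i(y_i-\alpha_i)+\xi_d\Big(\sum_{i=1}^mp_i-t\Big).
$$

For fixed $\boldsymbol x$ and $\boldsymbol\xi$, the cost is affine in $\boldsymbol y$. The minimax theorem gives

$$
h(\boldsymbol x)=\min_{\boldsymbol\lambda\in[0,1]^m}\big\{\|\boldsymbol\lambda-\boldsymbol\alpha\|_1+|\boldsymbol\beta^T\boldsymbol\lambda-t|\big\}=|\boldsymbol\alpha^T\boldsymbol\beta-t|,
$$

where $\boldsymbol\lambda=\boldsymbol\alpha$ is optimal because $\|\boldsymbol\beta\|_\infty\le1$.

For $\boldsymbol u=(\boldsymbol\alpha,\boldsymbol\beta)$, let $Q(\boldsymbol u)=\boldsymbol\alpha^T\boldsymbol\beta$. Give each $\boldsymbol u\in[0,1]^{2m}$ the class of $(\boldsymbol u,Q(\boldsymbol u))$, a point where $h$ vanishes. At the midpoint of two such points, $h$ equals $|Q(\boldsymbol u-\boldsymbol u')|/4$. By (14) and continuity, the closure $F$ of a non-empty class satisfies

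$$
|Q(\boldsymbol u-\boldsymbol u')|\le4\varepsilon\qquad\forall\boldsymbol u,\boldsymbol u'\in F.\tag{16}
$$

Choose $\boldsymbol u^0,\dots,\boldsymbol u^{2m}\in F$ to maximize $|\det\boldsymbol Z|$, where $\boldsymbol Z$ has columns $\boldsymbol u^i-\boldsymbol u^0$, $i=1,\dots,2m$. If the maximum is zero, $F$ lies in a hyperplane. Otherwise, Cramer's rule and maximality give $F\subseteq\boldsymbol u^0+\boldsymbol Z[-1,1]^{2m}$. In either case, $\operatorname{vol}(F)\le4^m|\det\boldsymbol Z|$.

Let $\boldsymbol J$ be the permutation matrix that exchanges $\boldsymbol\alpha$ and $\boldsymbol\beta$, so that $Q(\boldsymbol u)=\frac12\boldsymbol u^T\boldsymbol J\boldsymbol u$. Then

$$
(\boldsymbol Z^T\boldsymbol J\boldsymbol Z)_{ij}=Q(\boldsymbol u^i-\boldsymbol u^0)+Q(\boldsymbol u^j-\boldsymbol u^0)-Q(\boldsymbol u^i-\boldsymbol u^j),
$$

which is at most $12\varepsilon$ in absolute value by (16). Hadamard's inequality yields

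$$
(\det\boldsymbol Z)^2=|\det(\boldsymbol Z^T\boldsymbol J\boldsymbol Z)|\le(12\sqrt{2m}\,\varepsilon)^{2m}.
$$

Thus $\operatorname{vol}(F)\le(48\sqrt{2m}\,\varepsilon)^m$. The closures of the classes cover the unit cube, so $N\ge(48\sqrt{2m}\,\varepsilon)^{-(d-1)}$. □

These instances also satisfy the assumptions of Detienne et al (2021). Normalizing them as in (1) changes $\varepsilon$ by a factor that depends only on $d$. Theorems 1 and 3 therefore agree up to an additive term $O(\log\log(1/\varepsilon))$.

### 4.2 Arbitrary algorithms

An algorithm that only seeks a minimizer need not approximate $h$ everywhere. The standard hiding argument (Nemirovski and Yudin 1983) shows that an exponent proportional to $d$ is still unavoidable when part of the objective is a black box.

**Proposition 3 (Black-box lower bound)** *Let $\mathcal X=[0,1]^d$, $\Xi=[-1,1]^d$, $\boldsymbol y\in\{0,1\}^d$, $p_i=x_iy_i$ and*

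$$
f=\varphi(\boldsymbol x)+\sum_i\xi_i(y_i-x_i)-\sum_ip_i.
$$

*Consider a deterministic algorithm that accesses $\varphi$ only through its value and derivatives at queried points, and returns an $\varepsilon$-optimal solution for every smooth convex $\varphi$. For small $\varepsilon$, it makes $\Omega(\varepsilon^{-d/2})$ queries in the worst case.*

*Proof* As in (15), $h(\boldsymbol x)=\varphi(\boldsymbol x)-\|\boldsymbol x\|^2$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $\mathbb B$ with $\chi(\boldsymbol0)=1$, and let $\Lambda$ bound the norm of its Hessian. For small $\varepsilon$, the set $\mathcal X$ contains $N=\Omega(\varepsilon^{-d/2})$ disjoint closed balls of radius $\sqrt{\Lambda\varepsilon}$, with centres $\boldsymbol x^j$. Each function

$$
\varphi_j(\boldsymbol x)=\|\boldsymbol x\|^2-2\varepsilon\,\chi\big((\boldsymbol x-\boldsymbol x^j)/\sqrt{\Lambda\varepsilon}\big)
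$$

has a positive semidefinite Hessian and gives $v^*=-2\varepsilon$.

Suppose the algorithm makes fewer than $N-1$ queries on $\varphi=\|\cdot\|^2$. Then some ball $j$ contains neither a query nor the output. The algorithm behaves identically on $\varphi_j$, and returns a point with $h=0$, which is not $\varepsilon$-optimal. □

## 5 Conclusion

For convex mixed-integer two-stage robust problems with concave Lipschitz objective uncertainty, finite $\varepsilon$-convergence does not require a continuous value function. Given a solver for convex programs, it is obtained by binary branching on one formulation, in which $d+1$ recourse decisions receive weights that are affine in the scenario. For fixed $d$, $(\max\{d-1,d/2\}+o(1))\log_2(1/\varepsilon)$ additional integer variables are sufficient to approximate the value function uniformly, and necessary in the worst case.

The constants grow quickly with $d$, each node holds $d+1$ copies of the second stage, and we have not tested the method numerically. The exponent in Proposition 3 equals $\gamma$ only for $d\le2$. For $d\ge3$, we do not know whether an algorithm that adapts to the instance can always achieve an exponent below $d-1$.

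## Appendix A Recalls of standard results

**Fact A1 (Helly's theorem; Rockafellar 1970, Section 21)** If a family of compact convex subsets of $\mathbb R^d$ has empty intersection, then so does some subfamily of at most $d+1$ sets.

**Fact A2 (Optimality condition)** Let finitely many concave functions $f_k:\mathbb R^d\to\mathbb R$ be given, and let $\boldsymbol\xi^*$ maximize $\min_kf_k$ over a convex set $\Xi$. Then there are supergradients $\boldsymbol g^k$ of $f_k$ at $\boldsymbol\xi^*$, and convex weights $\pi_k$ supported on the indices attaining the minimum at $\boldsymbol\xi^*$, such that $(\sum_k\pi_k\boldsymbol g^k)^T(\boldsymbol\xi-\boldsymbol\xi^*)\le0$ on $\Xi$. This is Theorem 27.4 of Rockafellar (1970), combined with the formula for the subdifferential of a finite maximum.

**Fact A3 (Complete pivoting)** Let $\boldsymbol A$ be a $d\times d$ matrix with entries of absolute value at most $a$. After permuting rows and columns, $\boldsymbol A=\boldsymbol V^T\operatorname{diag}(\boldsymbol\delta)\boldsymbol W$ with $\boldsymbol V,\boldsymbol W\in\mathcal V$ and $|\delta_i|\le2^{d-1}a$. Indeed, Gaussian elimination on a pivot of largest absolute value has multipliers in $[-1,1]$, and each step at most doubles the largest absolute value of an entry. If the remaining submatrix vanishes, the remaining $\delta_i$ are zero.

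**Fact A4 (Products with a binary variable; McCormick 1976)** For $z\in\{0,1\}$ and $a\in[l,u]$, the equation $p=za$ is equivalent to $lz\le p\le uz$ and $l(1-z)\le a-p\le u(1-z)$.

**Fact A5 (S-lemma; see Pólik and Terlaky 2007)** A polynomial $g$ of degree at most two is nonpositive on $\mathbb B$ if and only if, for some $\pi\ge0$, the polynomial $g(\boldsymbol\xi)+\pi(1-\|\boldsymbol\xi\|^2)$ is nonpositive on $\mathbb R^d$. The latter condition is a linear matrix inequality of order $d+1$ in $\pi$ and the coefficients of $g$.
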